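# The Waves and Interviews Needed to Estimate Population Size under Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of a population size $N$ by link-tracing is studied when the initial selection probabilities are unknown, are not explained by observed strata, and may be zero. The number of waves $r_*$ needed for a given accuracy is determined to within two waves. It grows as the square root of the network's relaxation time. With $r$ waves, in a range extending from this threshold almost to the relaxation time, the necessary and sufficient number of interviews is $\sqrt N\exp\{(\pi/2+o(1))\,r_*^2/r\}$. The lower bound holds against all adaptive designs, on networks of bounded degree. The upper bound is attained by one explicit estimator, which is also a valid lower confidence limit for every network and every pattern of heterogeneity.

## 1 Introduction

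Design-based estimates of the size of a hidden population depend on an assumption about the initial sample. Frank and Snijders (1994) and Vincent and Thompson (2017) take the selection probabilities to be equal. Vincent (2017) takes them to be equal within observed strata, and calls for estimators built on later waves. In practice the probabilities depend on traits that are never recorded. Without a network, population size is then not identifiable (Link, 2003), and one settles for lower bounds (Chao, 1987). With a network, the hope is that enough waves will remove the influence of the initial sample.

This article determines how many waves are enough, and how many interviews they require. There are four findings: 1) the matrix of recaptures between waves gives a finite-sample lower confidence limit for $N$, with no assumption on heterogeneity or connectivity; 2) below an explicit number of waves, not even a census of everyone within reach gives an accurate estimate; 3) above that number a multiple of $\sqrt N$ interviews suffices, and the logarithm of the best multiple is found with its sharp constant; and 4) the confidence limit in 1) attains this optimum without being told how mixed the network or how unequal the probabilities are.

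Other link-tracing estimators accommodate heterogeneity through a model (Félix-Medina et al., 2015; Khan et al., 2018). The closest model-free work counts collisions of random walks. Katzir et al. (2014) use samples from the stationary distribution, Kanade et al. (2017) prove matching lower bounds for such samples, and Ben-Hamou et al. (2018) find the optimal length of walks from one starting point. These results concern walks that have time to mix. The chains used here can stop long before that.

The square-root gain from Chebyshev polynomials is classical (Golub and Varga, 1961; Chung et al., 1994). The main new result is the exact exponential price of obtaining that gain from sample data. Its lower bound uses the duality between moment matching and polynomial approximation, as do Wu and Yang (2019) for support size. Jin et al. (2023) use moment matching to obtain an exponential lower bound for another problem, estimating the spectrum of a weighted graph from non-adaptive walks.

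## 2 Sampling Design

Let $U=\{1,\dots,N\}$ be the population. Links are reciprocated, with no loops or multiple links, and $d_i$ is the degree of unit $i$. Each unit has an unknown propensity $\nu_i\ge0$, with $\sum_i\nu_i=1$. The investigator chooses an effort $m$. Two independent Bernoulli initial samples $S_0$ and $S_0'$ are selected, each including unit $i$ with probability $\alpha_i=m\nu_i$. A single initial sample is considered at the end of Section 4.

Define an *$r$-wave design with budget $n$* to be a procedure that uses effort $m\le n$ and then traces at most $n$ links. A link may be traced from any sampled unit that is joined to an initial unit by an observed path of fewer than $r$ links. The choice may be randomized and may depend on everything seen so far. Degrees of sampled units are observed, as are all links between sampled units, and repeated units are recognized. Labels carry no information: units are numbered in order of appearance, the initial units in random order, and a link is specified by its position in a unit's list of links. Snowball sampling, Bernoulli link-tracing and coupon designs are all included.

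Define a *referral step* from unit $i$ as follows. One link of $i$ is traced completely at random, to unit $j$ say. The chain moves to $j$ with probability $\min(1,d_i/d_j)$ and otherwise stays at $i$. An isolated unit stays where it is. This is the Metropolis chain. Its transition matrix $P$ is symmetric, and on a regular network it is the simple random walk. Define $\lambda(P)$ to be the operator norm of $P$ on vectors that sum to zero.

Fix $1/2\le\lambda<1$, $0<\varepsilon\le1$ and $\kappa\ge1+2\varepsilon$, and put $H=\kappa-1$. Define $\mathcal C$ to be the class of populations with

$$\lambda(P)\le\lambda,\qquad \max_i\nu_i\le\kappa/N .$$

Thus no unit is more than $\kappa$ times as likely to be selected as the average unit, while many may have no chance of initial selection.

Define $t(r)$ to be the infimum of all $t>0$ with the following property. For every sufficiently large $n$ there are an $r$-wave design with budget $n$ and a statistic $\hat N$ such that

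$$\Pr\{\hat N\le N\le(1+\varepsilon)\hat N\}\ge0.9 \tag{1}$$

for all populations in $\mathcal C$ with $\kappa n\le N\le(n/t)^2$. The condition $N\ge\kappa n$ ensures that $\alpha_i\le1$. If there is no such $t$, then $t(r)=\infty$. The minimax budget is thus $t(r)\sqrt N$.

Throughout, $r\ge1$, and $T_h$ is the Chebyshev polynomial, $T_h(\cosh u)=\cosh hu$. Norms of polynomials are norms of their coefficient vectors; in particular $\|T_h\|_1\le(1+\sqrt2)^h$.

## 3 Estimation

### 3.1 Population Size Estimation

Independent chains of $r$ referral steps are run from all initial units. Define $X^i_k$ to be the position at wave $k$ of the chain from $i\in S_0$, and define $Y^j_l$ likewise for $j\in S_0'$. The recapture matrix $D$ has entries

$$D_{kl}=\#\{(i,j):X^i_k=Y^j_l\},\qquad E[D_{kl}]=\alpha^{\top}P^{k+l}\alpha,\qquad 0\le k,l\le r .$$

Identify a vector $q=(q_0,\dots,q_r)$ with the polynomial $\sum_kq_kx^k$. If $q(1)=1$, the entries of $q(P)\alpha$ sum to $m$. The Cauchy–Schwarz inequality then gives

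$$q^{\top}E[D]\,q=\|q(P)\alpha\|^2\ge m^2/N , \tag{2}$$

with equality exactly when $q(P)\alpha$ is constant. Every such weighting of the waves therefore gives a lower bound on $N$, and the data can be used to select the best one.

Fix $0<\delta<1/2$ and define

$$z=(r+1)\sqrt{3/\delta},\quad \rho=z\big(\sqrt{D_{00}}+z\big),\quad n_0=\tfrac12(|S_0|+|S_0'|),\quad \hat m=\Big(n_0-\sqrt{n_0/(2\delta)}\Big)_+ .$$

The estimator is

$$\hat N=\frac{\hat m^2}{\inf\{q^{\top}Dq+\rho\|q\|_2^2:\ q(1)=1\}}, \tag{3}$$

with $\hat N=0$ if the infimum is not positive. When $\tilde D=(D+D^{\top})/2+\rho I$ is positive definite, $\hat N=\hat m^2\,\mathbf 1^{\top}\tilde D^{-1}\mathbf 1$. This has the form of the stratified Petersen estimator of Darroch (1961), with waves in the role of strata. A similar penalized minimization is used by Scieur et al. (2016) to accelerate iterative algorithms.

**Theorem 1:** For every network and every nonzero $\alpha\in[0,1]^N$, the following hold together with probability at least $1-2\delta$. First, $|n_0-m|\le\sqrt{m/(2\delta)}$. Second, for all $q$ of degree at most $r$ with $q(1)=1$,

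$$\frac{\hat m^2}{\|q(P)\alpha\|^2+(2z\|\alpha\|+2z^2)\|q\|_2^2}\le\hat N\le N . \tag{4}$$

**Proof:** Write $D_{kl}=A^{\top}B$, where $A$ and $B$ count the chains of the two samples at each unit, at waves $k$ and $l$ respectively. These vectors are independent. Their means $\bar A=P^k\alpha$ and $\bar B=P^l\alpha$ have entries in $[0,1]$.

The vector $A$ is a sum of independent vectors, each zero or a coordinate vector. Hence its covariance satisfies $\Sigma_A\preceq\operatorname{diag}(\bar A)$, and likewise for $B$. It follows that

$$\operatorname{Var}(D_{kl})=\operatorname{tr}(\Sigma_A\Sigma_B)+\bar A^{\top}\Sigma_B\bar A+\bar B^{\top}\Sigma_A\bar B\le3\bar A^{\top}\bar B\le3\|\alpha\|^2 .$$

By Markov's inequality, the Frobenius norm of $D-E[D]$ is at most $z\|\alpha\|$ with probability at least $1-\delta$. On this event $|D_{00}-\|\alpha\|^2|\le z\|\alpha\|$, so $z\|\alpha\|\le\rho\le z\|\alpha\|+2z^2$. Therefore

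$$0\le q^{\top}Dq+\rho\|q\|_2^2-q^{\top}E[D]q\le(2z\|\alpha\|+2z^2)\|q\|_2^2\quad\text{for all }q .$$

Since $\operatorname{Var}(n_0)\le m/2$, the first assertion holds with probability at least $1-\delta$, and it implies $\hat m\le m$. Expression (2) now gives (4). $\Box$

The theorem covers stratified populations whose strata are unobserved. Suppose the network is connected, $\alpha$ is constant on each of $K$ strata, and the probability of stepping into a stratum depends only on the current stratum. Then $\alpha$ lies in a $K$-dimensional invariant subspace of $P$. A polynomial vanishing at the eigenvalues other than 1 on that subspace gives equality in (2), so $K-1$ waves suffice.

### 3.2 Sample Size

Define $\eta(q)=\max_{|x|\le\lambda}|q(x)|$. For a population in $\mathcal C$ we have $\|\alpha\|^2\le\kappa m^2/N$. Splitting $\alpha$ into its constant part and the remainder gives

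$$\|q(P)\alpha\|^2\le\{1+H\eta(q)^2\}\,m^2/N .$$

Take $\delta=1/25$ and $m=n/(3r)$. The chains then stay within budget with probability tending to one. For $N\le(n/t)^2$, Expression (4) gives

$$N/\hat N\le(1+o(1))\big\{1+H\eta(q)^2+(6rz\sqrt\kappa/t+18r^2z^2/t^2)\|q\|_1^2\big\}$$

uniformly as $n\to\infty$. Since $z\le18r$ and $\|q\|_1\ge1$, there is an absolute constant $C$ such that

$$t(r)\le\frac{Cr^2\sqrt\kappa\,\|q\|_1^2}{\varepsilon-H\eta(q)^2} \tag{5}$$

whenever $\deg q\le r$, $q(1)=1$ and $H\eta(q)^2<\varepsilon$. The polynomial enters only the analysis. The estimator does not use $q$, $\lambda$, $\kappa$ or $\varepsilon$.

## 4 Optimality Result

Define $a>0$, $\theta>0$, $r_*$ and $\Lambda$ by

$$\cosh^2a=\frac{\kappa-1}{\varepsilon},\qquad\cosh\theta=\frac1\lambda,\qquad r_*=\frac a\theta,\qquad\Lambda=\log\frac{r\kappa}{\varepsilon}.$$

Note that $\operatorname{arccosh}\sqrt2\le a\le2\Lambda$, and that $\theta\sim\sqrt{2(1-\lambda)}$ as $\lambda\to1$.

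**Theorem 2:**

(a) If $r>r_*$, then $t(r)<\infty$. If $r\le r_*-3/2$, then $t(r)=\infty$; in fact, for large populations no $r$-wave design achieves (1) throughout $\mathcal C$, however many links it traces.

(b) There are absolute constants $c,C>0$ such that, for $r\ge2r_*$,

$$c\,\frac{r_*^2}{r}-C\Lambda\le\log t(r)\le8\,\frac{r_*^2}{r}+C\Lambda .$$

(c) If the parameters vary so that $r/r_*\to\infty$ and $r_*^2/(r\Lambda)\to\infty$, then

$$\log t(r)=\Big(\frac\pi2+o(1)\Big)\frac{r_*^2}{r}.$$

All the upper bounds are attained by the estimator (3). All the lower bounds hold on regular networks whose degree does not depend on $N$, with $\nu$ uniform on a subset of $U$.

For fixed $\kappa$ and $\varepsilon$, with relaxation time $t_{\rm rel}=1/(1-\lambda)$, the range in (c) is $\sqrt{t_{\rm rel}}\ll r\ll t_{\rm rel}/\log t_{\rm rel}$.

**Proof:** The five claims used below are proved in Section 6. Put $\gamma=\log(1/\lambda)$. The conditions in (c) imply $r\theta/r_*\to0$. Hence they imply $\theta\to0$, $\gamma\sim\theta^2/2$, $r\gamma=o(a)$ and $r\gamma=o(r_*^2/r)$.

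*Upper bound in (a).* Apply (5) to $q(x)=T_r(x/\lambda)/\cosh r\theta$, for which $\eta(q)=1/\cosh r\theta<1/\cosh a$.

*Upper bound in (b).* Put $h=\lceil4r_*^2/r\rceil\le r$ and $j=\lfloor r/h\rfloor\ge r/(2h)$. Take

$$q(x)=T_h\big((x/\lambda)^j\big)\big/T_h(\lambda^{-j}).$$

Since $u^{-2}\log\cosh u$ is decreasing, $\lambda^{-j}\ge\cosh(\sqrt j\,\theta)$. Also $h\sqrt j\ge\sqrt2\,r_*$. Hence $\eta(q)\le1/\cosh(\sqrt2a)$, and the denominator in (5) is at least an absolute multiple of $\varepsilon$. Because $T_h(y)\ge y^h$ for $y\ge1$, we have $\|q\|_1\le(1+\sqrt2)^h$. Expression (5) gives the bound.

*Upper bound in (c).* Fix $0<\xi<1$. By Claim 5 there are an integer $k$ and a real polynomial $g$ of degree at most $k$ such that

$$g(1)=1,\qquad|g|\le1\text{ on }[0,1],\qquad g'(1)\ge\tfrac4\pi(1-\xi)\,k\log(3\|g\|_1). \tag{6}$$

Put $h=\lceil(1+\xi)^3k\,r_*^2/(g'(1)r)\rceil$, and let $j$ be the largest even integer not exceeding $r/(hk)$. Then $h\to\infty$, $j\asymp(r/r_*)^2\to\infty$ and $j\gamma\to0$. Take

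$$q(x)=T_h\big(g((x/\lambda)^j)\big)\big/T_h\big(g(\lambda^{-j})\big).$$

This has degree at most $r$, and

$$h\operatorname{arccosh}g(\lambda^{-j})\sim h\theta\sqrt{g'(1)j}\sim(1+\xi)^{3/2}a .$$

So eventually $\eta(q)\le1/\cosh((1+\xi)a)$, and the denominator in (5) is at least $c(\xi)\varepsilon$. Moreover,

$$\log\|q\|_1\le r\gamma+h\log(3\|g\|_1)\le\Big(\frac{\pi(1+\xi)^3}{4(1-\xi)}+o(1)\Big)\frac{r_*^2}{r}.$$

Apply (5) and let $\xi\to0$.

*Layered populations.* Define a *layer chain* to be an irreducible stochastic matrix $Q$ on $\{0,\dots,J\}$ that is reversible with respect to a probability vector $p$. Define $\lambda(Q)$ to be the largest modulus of an eigenvalue other than 1. Put $\ell=2r+1$. Choose an even $d\ge4$, a number $\omega$ with $2\sqrt{d-1}/d<\omega<1$, and $\lambda'\in(0,1)$ such that

$$(1-\omega)^2(1-\lambda')>1-\lambda . \tag{7}$$

Claim 1 turns a layer chain into $d^2$-regular networks with layers $V_0,\dots,V_J$, in proportions tending to $p$. The propensities are taken to be uniform on $V_0$. If $\lambda(Q)\le\lambda'$ and $p_0>1/\kappa$, these populations belong to $\mathcal C$ once they are large enough.

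*Lower bound in (a).* Put $s=r+1$. Since $(s+\frac12)\theta\le a$, we can choose $\lambda'<\lambda$ and $H'<H$ such that, with $\cosh\theta'=1/\lambda'$,

$$R=1+H'\frac{\cosh^2(\theta'/2)}{\cosh^2((s+\frac12)\theta')}>1+\varepsilon .$$

Take $d$ large and $\omega$ small enough for (7). Build a first network from the birth-and-death chain of Claim 3, which has layers $0,\dots,s+1$.

For a second network, delete $V_{s+1}$. The units of $V_s$ that lose their partner in the matching $M$ of Claim 1 are matched among themselves. A random matching, followed by the switchings in the proof of Claim 1, restores property (i) of that claim. The proof of property (iii) then applies to the truncated chain of Claim 3. Both populations therefore lie in $\mathcal C$, and the ratio of their sizes tends to $R$.

A link changes the layer by at most one, so an $r$-wave design samples only from $V_0\cup\dots\cup V_r$. These units have identical propensities and identical lists of links in the two populations. The data thus have the same distribution under both, and (1) cannot hold for both.

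*Lower bounds in (b) and (c).* Fix $0<b<a$. Define

$$\Delta=\min_{\zeta_1,\zeta_2}\ \max_{0\le k\le\ell}\Big|1-\cosh^2b\int x^k\,d\zeta_1+\sinh^2b\int x^k\,d\zeta_2\Big|,$$

where $\zeta_1,\zeta_2$ range over probability measures on $[0,\lambda']$. The moment vectors form a compact convex set, so the minimum is attained, and by Carathéodory's theorem it is attained at finitely supported measures.

Choose $R$ with $1+\varepsilon<R<1+H/\cosh^2b$, and put $w=1+(1-1/R)\sinh^2b$. With $\delta_1$ the unit mass at 1, define the probability measures

$$\zeta=\frac{\delta_1+(1-1/R)\sinh^2b\;\zeta_2}{w},\qquad\zeta'=\frac{\delta_1/R+(1-1/R)\cosh^2b\;\zeta_1}{w}.$$

Their moments up to order $\ell$ differ by at most $\Delta$. Their masses at 1 are $1/w$ and $1/(Rw)$, and $Rw=1+(R-1)\cosh^2b<\kappa$.

Each measure is realized by a layer chain, as in Karlin and McGregor (1959). Let $e_0=1,e_1,\dots,e_J$ be the orthonormal polynomials of $\zeta$, and put $A_{jl}=\int x\,e_je_l\,d\zeta$. This matrix is tridiagonal, with positive off-diagonal and nonnegative diagonal entries. Its eigenvalues are the atoms of $\zeta$, and its Perron vector is $(e_j(1))_j$. Hence $Q_{jl}=A_{jl}e_l(1)/e_j(1)$ is a layer chain with $p_j\propto e_j(1)^2$, and

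$$\lambda(Q)\le\lambda',\qquad p_0=\zeta(\{1\}),\qquad(Q^k)_{00}=\int x^k\,d\zeta\ge p_0 .$$

Construct $Q'$ from $\zeta'$ in the same way. Claim 2 gives

$$t(r)\ge1/(2\kappa d\Delta). \tag{8}$$

It remains to bound $\Delta$, which may be assumed positive. By the minimax theorem there is a real polynomial $f_0$ of degree at most $\ell$, with $\|f_0\|_1\le1$, such that

$$\Delta=f_0(1)-\cosh^2b\,\max_{[0,\lambda']}f_0+\sinh^2b\,\min_{[0,\lambda']}f_0=f_0(1)-u_0-u_1\cosh2b .$$

Here $u_0$ is the midpoint and $u_1$ the half-length of the range of $f_0$ on $[0,\lambda']$. Put

$$f=\frac{(f_0-u_0)\cosh2b}{f_0(1)-u_0}.$$

Then $|f|\le1$ on $[0,\lambda']$, $f(1)=\cosh2b$, and $|f|\le2\cosh(2b)/\Delta$ on the unit disc. With $\gamma'=\log(1/\lambda')$, Claim 4 yields

$$1+\log\frac{2\cosh2b}{\Delta}\ge\frac{\pi(2b-\ell\gamma')_+^2}{8\ell\gamma'} .$$

Combine this with (8), use $\cosh2b\le2\kappa/\varepsilon$, and let $b\uparrow a$. The result is

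$$\log t(r)\ge\frac{\pi(2a-\ell\gamma')_+^2}{8\ell\gamma'}-\log\frac{8e\kappa^2d}{\varepsilon}. \tag{9}$$

For (b), take $d=100$, $\omega=0.2$ and $1-\lambda'=(1-\lambda)/0.6$. Then (7) holds and $\gamma'\le C\theta^2$. The bound follows from $(x-y)_+^2\ge x^2-2xy$ and $a\le2\Lambda$.

For (c), fix $d$ and $\omega$, and choose $\lambda'$ satisfying (7) with $\gamma'\sim\theta^2/\{2(1-\omega)^2\}$. Then $\ell\gamma'=o(a)$, and the right side of (9) is $(\pi/2+o(1))(1-\omega)^2r_*^2/r$. Finally let $d\to\infty$ and $\omega\to0$. $\Box$

**One initial sample.** The lower bounds hold also with one initial sample, since a design may ignore the second. The upper bound in (c) holds too, provided $\kappa\ge2$ and $\kappa/\varepsilon\to\infty$. To see this, take the polynomial $q$ used for (c), which now satisfies $\kappa\eta(q)^2=o(\varepsilon)$. Define

$$Z=\sum_{k,l}q_kq_l\,\#\{(i,j):i\ne j\in S_0,\ X^i_k=X^j_l\}.$$

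Then $E[Z]=\|q(P)\alpha\|^2-\sum_i\alpha_i^2\,(q(P)^2)_{ii}$, and the subtracted term lies between $0$ and $\|\alpha\|^2\{\eta(q)^2+1/N\}$. So for large $N$ the relative bias of $Z$ for $m^2/N$ is $o(\varepsilon)$.

In the Hoeffding decomposition of each count, the two linear terms have variance at most $\|\alpha\|^2$ each, and the degenerate term has variance at most $2\|\alpha\|^2$. Hence $Z$ has standard deviation at most $4\|\alpha\|\|q\|_1^2$. It follows that $|S_0|^2/\{(1+\varepsilon/2)Z\}$ satisfies (1) with $t=Cr\sqrt\kappa\,\|q\|_1^2/\varepsilon$.

## 5 Discussion

Later waves can take the place of the assumption that selection probabilities are constant within known strata. For example, let $\lambda=0.95$, $\kappa=10$ and $\varepsilon=0.25$, so that $r_*=7.67$. Eight waves then suffice, and six cannot. The usual remedy of discarding early waves corresponds to $q(x)=x^r$, whose bias bound $H\lambda^{2r}$ first falls below $\varepsilon$ at 35 waves.

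The saving in waves has an unavoidable cost. In the range of Theorem 2(c), halving the number of waves squares the multiplier $t(r)$, to first order in the exponent. The multiplier becomes polynomial in $r\kappa/\varepsilon$ only when $r$ reaches the order of $r_*^2/\Lambda$. No adaptive rule for choosing links, and no processing of the data such as Rao–Blackwellization, changes this.

Theorem 2 is a worst-case statement in which $N\to\infty$ first. The constant in the exponent is not determined when $r$ is a bounded multiple of $r_*$. The upper bounds require reciprocated links, reported degrees and referrals made at random. The constants in (3) are conservative, and its calibration on empirical populations has not been studied.

## 6 Supplementary Materials

Permutations act on the right. A word in letters $\sigma_i^{\pm1}$ and $M$ is *reduced* if it has no adjacent pair $\sigma_i\sigma_i^{-1}$, $\sigma_i^{-1}\sigma_i$ or $MM$. The numbers $d$, $\omega$ and $\ell$ are as in Section 4.

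**Claim 1**: Let $Q$ be a layer chain. For all large $v$ there are disjoint sets $V_j$ with $|V_j|=vp_j/p_0+O(1)$, permutations $\sigma_1,\dots,\sigma_{d/2}$ of their union that preserve each $V_j$, and a perfect matching $M$ that joins $V_j$ to $V_l$ only if $Q_{jl}>0$. As $v\to\infty$ they have the following properties.

(i) No nonempty reduced word of length at most $6\ell$ fixes a unit.

(ii) If a reduced word $w$ of length at most $6\ell$ contains $k$ letters $M$, the proportion of $x\in V_0$ with $xw\in V_0$ tends to $(Q^k)_{00}$.

(iii) The network linking $x$ to each $x\sigma M\sigma'$, for $\sigma,\sigma'\in\{\sigma_i^{\pm1}\}$, is simple and $d^2$-regular, and $\lambda(P)\le1-(1-\omega)^2(1-\lambda(Q))+o(1)$.

**Proof**: Put $n_{jl}=2\lfloor vp_jQ_{jl}/(2p_0)\rfloor$, which is symmetric in $j,l$, and let $|V_j|=\sum_ln_{jl}$. Call a cycle *short* if its length is at most $6\ell$; a double edge counts as a cycle.

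A uniformly random $d$-regular graph has all nontrivial eigenvalues of modulus at most $\omega d$ with probability tending to one (Friedman, 2008). It has no short cycle with probability bounded away from zero (Bollobás, 1980). Place a graph with both properties on each layer. By Petersen's theorem it splits into $d/2$ two-factors, and orienting these gives the $\sigma_i$.

Choose $M$ uniformly among matchings that send exactly $n_{jl}$ units of $V_j$ into $V_l$. Follow a reduced word of length at most $6\ell$ from a given unit, revealing $M$ as needed. When $M$ is applied to a new unit of $V_j$, its partner lies in $V_l$ with probability $Q_{jl}+o(1)$, and is uniform among the unrevealed units of that layer. With probability $1-O(1/v)$, the partner is more than $6\ell$ steps along $\sigma$-edges from every unit seen before. Successive letters $M$ are separated by a nonempty reduced $\sigma$-word, so each is applied to a new unit.

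Up to an error $o(1)$, the layer therefore makes $k$ steps of the chain $Q$. The same argument for two distinct random starting units shows that the proportion in (ii) has variance $o(1)$. It also shows that a given unit lies on a short cycle of $\sigma$-edges and $M$-edges with probability $O(1/v)$. We can thus fix an $M$ that satisfies (ii) and has only $o(v)$ units on short cycles.

Short cycles are removed by switchings, as in Erdős and Sachs (1963). Every short cycle contains an $M$-edge $xy$. Choose an $M$-edge $x'y'$ between the same two layers that lies on no short cycle and is at distance more than $6\ell$ from $xy$. Replace the two edges by $xy'$ and $x'y$. A short cycle through exactly one new edge would contradict the distance condition. One through both would contain a path from $x'$ to $y'$, and would place $x'y'$ on a short cycle of the old graph. So no short cycle is created. After $o(v)$ switchings (i) holds, while (ii) and the counts $n_{jl}$ are preserved.

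By (i) the network in (iii) is simple and $d^2$-regular. Its transition matrix is $P=WMW$, where $W$ is the average of the $d$ permutation matrices $\sigma_i^{\pm1}$. Let $\Pi$ be the projection that averages within layers. Then $W=(1-\omega)\Pi+\omega W_1$ with $\|W_1\|\le1$, so

$$P=(1-\omega)^2\,\Pi M\Pi+W_2,\qquad\|W_2\|\le1-(1-\omega)^2 .$$

On vectors constant within layers, $\Pi M\Pi$ acts as the matrix $(n_{jl}/|V_j|)$, which tends to $Q$. This proves (iii). The product $WMW$ and this decomposition come from the analysis of zig-zag products and derandomized squares (Reingold et al., 2002; Rozenman and Vadhan, 2005). $\Box$

**Claim 2**: Assume (7). Let $Q,Q'$ be layer chains with $\lambda(Q),\lambda(Q')\le\lambda'$ and $1/\kappa<p_0'<p_0/(1+\varepsilon)$. Put $c_k=(Q^k)_{00}$ and $c_k'=(Q'^k)_{00}$. If $c_k,c_k'\ge1/\kappa$ and $|c_k-c_k'|\le\Delta$ for all $k\le\ell$, then $t(r)\ge1/(2\kappa d\Delta)$.

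**Proof**: Build both populations by Claim 1 with the same $v$. For large $v$ they lie in $\mathcal C$, and their sizes satisfy $(1+\varepsilon)N<N'\le\kappa v$. Suppose $t$ has the property defining $t(r)$, and put $n=\lceil t\sqrt{N'}\rceil$. Then (1) holds for both populations, so the two distributions of the data are at total variation distance at least $0.8$. We bound this distance from above as $v\to\infty$.

A Bernoulli sample from $V_0$ is the set of distinct units in a Poisson number of independent uniform draws, with mean $-|V_0|\log(1-m/|V_0|)$. This mean is at most $n+O(1)$, and it differs by $o(1)$ between the populations. Up to an error $o(1)$, both initial samples may therefore be formed from independent uniform draws $s_1,\dots,s_{3n}$, using Poisson counts that have the same law in both populations.

Call the words $\sigma M\sigma'$ *generators*, and let each unit list its links in a fixed order of the generators. Let $\mathcal W$ be the set of reduced forms of products of at most $\ell$ generators. For $i<j$ and $w\in\mathcal W$, define $I_{ijw}$ to be the indicator of $s_iw=s_j$. By (ii) its mean is $(c_k+o(1))/v$ in the first population and $(c_k'+o(1))/v$ in the second, where $k\le\ell$ is the number of letters $M$ in $w$.

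We use Theorem 3 of Arratia et al. (1989). Suppose each indicator in an array is independent of the collection of those outside its neighbourhood. Then the array is within total variation $O(b_1+b_2)$ of an independent array with the same means. Here $b_1$ is the sum of products of means over neighbouring pairs, diagonal included, and $b_2$ is the sum of expected products over distinct neighbouring pairs.

Take indicators to be neighbours if they share a draw. Two different indicators with the same $i,j$ are mutually exclusive by (i). Two that share exactly one draw both equal 1 with probability at most $|V_0|^{-2}$. Hence $b_1+b_2=O(n^3/v^2)=o(1)$, and in each population the array $I$ may be replaced by an independent array.

The data can be generated by querying $I$. Each sampled unit has an address $s_iu$, where $u$ is a product of at most $r$ generators read along an observed path. Units with addresses $s_iu$ and $s_ju'$ coincide exactly when $s_iuu'^{-1}=s_j$. They are linked by the generator $y$ exactly when $s_iuyu'^{-1}=s_j$. For $i\ne j$ each of these questions is an entry of $I$. For $i=j$ the answer is determined by (i), and is the same in both populations.

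There are at most $4n$ addresses. So one and the same procedure generates the data in both populations, using at most $8(d^2+1)n^2$ adaptively chosen queries. The procedure is stopped if the independent array returns answers that no network could produce.

Since $(\sqrt{c_k}-\sqrt{c_k'})^2\le\kappa\Delta^2/4$, the two laws of the answer to a new query have Hellinger affinity at least $1-(\kappa\Delta^2+o(1))/(8v)$. By induction on the number of queries, the affinity $A$ between the two laws of the data satisfies

$$A\ge1-(d^2+1)\kappa\Delta^2n^2/v-o(1).$$

The squared total variation distance is at most $2(1-A)$, and $n^2/v\le\kappa t^2+o(1)$. Therefore $0.64\le2(d^2+1)\kappa^2\Delta^2t^2$, which gives the claim for $d\ge4$. $\Box$

**Claim 3**: Let $s\ge1$, $H'>0$ and $\cosh\theta'=1/\lambda'$, and put $z_j=\cosh((j+\frac12)\theta')/\cosh(\theta'/2)$. There is a birth-and-death layer chain $Q$ on $\{0,\dots,s+1\}$ with

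$$\lambda(Q)\le\lambda',\qquad\frac1{p_0}=1+H',\qquad\frac1{1-p_{s+1}}=1+\frac{H'}{z_s^2}.$$

The same eigenvalue bound holds for the truncated chain on $\{0,\dots,s\}$, which stays at $s$ instead of moving to $s+1$.

**Proof**: Put $y_j=z_j+(H'/z_s)z_{s-j}$. Both $z$ and $y$ satisfy $y_{j+1}+y_{j-1}=2y_j/\lambda'$, and $z_{-1}=z_0=1$. Define $A=y_{-1}-y_0$ and $B=y_{s+1}-y_s$. These are positive, with $A/B=H'/z_s$. Let the up and down probabilities be

$$u_j=\frac{\lambda'y_{j-1}}{2y_j},\quad v_j=\frac{\lambda'y_j}{2y_{j-1}}\quad(1\le j\le s),\qquad u_0=\frac{\lambda'A}{2y_0},\quad v_{s+1}=\frac{\lambda'B}{2y_s},$$

with $v_0=u_{s+1}=0$. Since $e^{-\theta'}\le y_j/y_{j-1}\le e^{\theta'}$, we have $u_j+v_j\le\lambda'\cosh\theta'=1$.

The nontrivial eigenvalues of $Q$ are those of its action on increments $f(j+1)-f(j)$, $0\le j\le s$. That action is tridiagonal. Its diagonal entries $1-u_j-v_{j+1}$ equal $\lambda'/2$ at the two ends and zero elsewhere. Opposite off-diagonal entries have product $u_jv_j=\lambda'^2/4$. It is therefore similar to a symmetric nonnegative matrix with row sums $\lambda'$, and so $\lambda(Q)\le\lambda'$. Truncation deletes the last row and column of this matrix and cannot increase its norm.

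Detailed balance holds with weights $w_0=1/(Ay_0)$, $w_j=1/(y_{j-1}y_j)$ for $1\le j\le s$, and $w_{s+1}=1/(By_s)$. The Wronskian $z_jy_{j-1}-z_{j-1}y_j$ is constant and equal to $A$, so $Aw_j=z_j/y_j-z_{j-1}/y_{j-1}$ for $1\le j\le s$. Summing, and arguing symmetrically from the other end, gives

$$\sum_{j=0}^sw_j=\frac{z_s}{Ay_s},\qquad\sum_{j=1}^{s+1}w_j=\frac{z_s}{By_0}.$$

Hence $1/p_0-1=z_sA/B=H'$ and $1/(1-p_{s+1})-1=A/(Bz_s)=H'/z_s^2$. $\Box$

The last two claims concern the Chebyshev problem with bounded coefficients, for which Barré et al. (2020) give upper bounds. They identify its sharp constant in the range needed here.

**Claim 4**: Let $\gamma>0$ and $u\ge0$. Let $f$ be a real polynomial of degree at most $\ell$, with $|f|\le1$ on $[0,e^{-\gamma}]$, $|f|\le e^L$ on the unit disc, and $f(1)=\cosh u$. Then

$$u\le\ell\gamma+\sqrt{8\ell\gamma(L+1)/\pi}.$$

**Proof**: Put $F(s)=f(e^{-\gamma-s})$. Then $|F(s)|\le1$ for $s\ge0$. By the maximum principle, $\log|F(s)|\le L+\ell\max(0,-\operatorname{Re}s)$ for all complex $s$.

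For $c>0$ and $\operatorname{Im}w>0$ define, with the principal root,

$$s(w)=\frac{cw^2}{\sqrt{1-w^2}}=c\Big(\frac1{\sqrt{1-w^2}}-\sqrt{1-w^2}\Big).$$

The root has positive real part, and $|\sqrt{1-w^2}+iw|\le1$ in this half-plane. Hence $-\operatorname{Re}s(w)\le c(1+\operatorname{Im}w)$, and $F(s(w))e^{i\ell cw}$ is bounded and analytic there.

For real $w$ with $|w|<1$, $s(w)\ge0$, so this function has modulus at most 1. For real $w$ with $|w|>1$, $s(w)$ is imaginary, so it has modulus at most $e^L$. The harmonic measure of the latter set at $iy$ is $(2/\pi)\arctan y$. By the two-constants theorem,

$$\log|F(s(iy))|\le\ell cy+2Ly/\pi .$$

Choose $c=\gamma\sqrt{1+y^2}/y^2$, so that $s(iy)=-\gamma$ and $cy\le\gamma(1+1/y)$. Minimizing over $y>0$ gives

$$\log f(1)\le\ell\gamma+\sqrt{8\ell\gamma L/\pi}.$$

Now apply this inequality to $T_j\circ f$. That polynomial has degree at most $j\ell$, is bounded by 1 on the interval and by $e^{j(L+1)}$ on the disc, and takes the value $\cosh ju$ at 1. Divide by $j$ and let $j\to\infty$. $\Box$

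**Claim 5**: For every $0<\xi<1$ there are an integer $k$ and a real polynomial $g$ of degree at most $k$ satisfying (6).

**Proof**: Let $\psi$ be a smooth probability density supported in $[1-\xi/3,1]$. Constants below may depend on $\psi$. Define

$$F(s)=\int\cos(v\sqrt s)\,\psi(v)\,dv,\qquad\Psi(w)=\int v^{2w}\psi(v)\,dv,\qquad B(w)=\frac{\sqrt\pi\,4^{-w}\,\Psi(w)}{\Gamma(w+\frac12)}.$$

We have $F(0)=1$, $F'(0)<0$, $|F(s)|<1$ for $s>0$, and $F(s)\to0$ as $s\to\infty$. Hence

$$1-|F(s)|\ge c\min(s,1)\qquad(s\ge0). \tag{10}$$

The function $\Psi$ is entire and decays faster than any power on vertical strips. Also $B(0)=1$ and $B(1)\ge(1-\xi/3)^2/2$. The Mellin transform of the cosine, with the duplication and reflection formulas, gives

$$F(s)=\frac1{2\pi i}\int_{\operatorname{Re}w=-1/4}\Gamma(-w)B(w)s^w\,dw .$$

For $\tau\ge1$ define the cutoff

$$\chi_\tau(w)=\Big(\frac\tau2\Big)^{-w}\frac{\Gamma(\frac{1+w+i\tau}2)\,\Gamma(\frac{1+w-i\tau}2)}{|\Gamma(\frac{1+i\tau}2)|^2}.$$

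Then $\chi_\tau(0)=1$, and by Stirling's formula $\chi_\tau(w)\to1$ pointwise as $\tau\to\infty$. For $w=x+iy$ with $-\frac12\le x\le\frac32$, the same formula gives, uniformly in $\tau$,

$$|\chi_\tau(w)|\le C\Big(\frac{(1+|\tau+y|)(1+|\tau-y|)}{\tau^2}\Big)^{x/2}e^{-\pi(|y|-\tau)_+/2}\le C(1+|y|)^{3/2}e^{-\pi(|y|-\tau)_+/2}. \tag{11}$$

We first show that $B\chi_\tau$ is the moment function of a measure with small support. Put $G(w)=(4\tau)^wB(w)\chi_\tau(w)$. For fixed $\tau$, as $|w|\to\infty$ in $\operatorname{Re}w\ge-\frac12$,

$$\Gamma\big(\tfrac{1+w+i\tau}2\big)\Gamma\big(\tfrac{1+w-i\tau}2\big)\sim\Gamma\big(\tfrac w2+\tfrac14\big)\Gamma\big(\tfrac w2+\tfrac34\big)=2^{1/2-w}\sqrt\pi\,\Gamma(w+\tfrac12).$$

So on this half-plane $G$ is the product of $\Psi$ and a bounded analytic function. The function $\Psi$ is the Laplace transform of a bounded function with compact support in $[0,\infty)$. Hence $G$ belongs to the Hardy space $H^2$ of the half-plane. On the boundary line, (11) gives

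$$|G(-\tfrac12+iy)|\le Ce^{\pi\tau/2}(1+|y|)^2\,|\Psi(-\tfrac12+iy)| .$$

By the Paley–Wiener theorem, $G(w)=\int_0^\infty e^{-wx}\Phi(x)\,dx$ for a real function $\Phi$ with $\int_0^\infty e^x\Phi(x)^2dx\le Ce^{\pi\tau}$.

Let $\varphi$ be the image of $\Phi(x)\,dx$ under $u=e^{-x}/(4\tau)$. It is a signed measure on $(0,1/(4\tau)]$. By the Cauchy–Schwarz inequality its total variation is at most $Ce^{\pi\tau/2}$, and

$$\int u^w\,d\varphi(u)=B(w)\chi_\tau(w)\qquad(\operatorname{Re}w>-\tfrac12),$$

the integral converging absolutely.

Next put $f(s)=\int e^{-su}d\varphi(u)$. The Mellin representation of the exponential gives

$$f(s)-F(s)=\frac1{2\pi i}\int_{\operatorname{Re}w=-1/4}\Gamma(-w)B(w)\{\chi_\tau(w)-1\}s^w\,dw .$$

The product $\Gamma(-w)B(w)$ decays faster than any power on vertical strips. By (11) and dominated convergence, the right side is $o(1)s^{-1/4}$ as $\tau\to\infty$, uniformly in $s>0$.

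Now move the contour to $\operatorname{Re}w=3/2$. The pole at $0$ is cancelled because $\chi_\tau(0)=1$. The pole at $1$ contributes $o(1)s$, and the new integral is $o(1)s^{3/2}$. Together the two estimates give

$$|f(s)-F(s)|\le o(1)\min(s,1)\qquad(s\ge0). \tag{12}$$

Finally, fix $\tau$, put $h=1/(4\tau k)$, and define $g(x)=\int x^{\lfloor u/h\rfloor}d\varphi(u)$. This polynomial has degree at most $k$, with $g(1)=1$ and $\|g\|_1\le Ce^{\pi\tau/2}$. The difference $|e^{-sh\lfloor u/h\rfloor}-e^{-su}|$ is at most $\min(sh,1)$, and for $u>h$ it is also at most $h/(u-h)$. By dominated convergence,

$$|g(e^{-hs})-f(s)|\le o(1)\min(s,1)\qquad\text{as }k\to\infty ,$$

uniformly in $s\ge0$. With (10) and (12), this shows that $|g|\le1$ on $[0,1]$ when $\tau$ is large and $k$ is then taken large.

Moreover $g'(1)/k\to4\tau B(1)\chi_\tau(1)$ as $k\to\infty$. Therefore

$$\liminf_{\tau\to\infty}\ \liminf_{k\to\infty}\ \frac{g'(1)}{k\log(3\|g\|_1)}\ge\frac{4B(1)}{\pi/2}\ge\frac4\pi\Big(1-\frac\xi3\Big)^2>\frac4\pi(1-\xi).\qquad\Box$$
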